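\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\QS}{\mathcal{Q}^{\mathrm{S}}}
\newcommand{\DS}{\mathfrak{D}_{\epsilon}^{\mathrm{S}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Variance Proof of the Minimax Distortion Bounds for Differentially Private Query Release}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ying and Zhang showed that if one differentially private synthetic database with $n$ rows has to serve every statistical query, then the minimax squared-error distortion is of order $1/n$, and they gave explicit constants on both sides. Their lower bound uses a resampled copy of the database, a privacy--distortion theorem from another paper, and the Berry--Esseen theorem.

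We give a short, self-contained proof of their theorem. A signed sum of $n$ independent fair signs has variance $n$. On average over the choice of the sum, an $\epsilon$-differentially private output explains at most a fraction $\tanh^2(\epsilon/2)$ of this variance, and the remainder is a lower bound on the error of any estimator. The argument needs neither a normal approximation nor a reconstruction attack. It holds for every $n$, and it improves the constant for every privacy level and every data universe dimension.
\end{abstract}

\section{Introduction}
A curator of sensitive records often has to publish before knowing what analysts will ask. Differential privacy \cite{DMNS} suits this situation: once a private synthetic database is out, it can be analyzed any number of times at no further cost in privacy. The cost is paid in accuracy, since one output must now serve all the queries.

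Wang, Ying and Zhang \cite{WYZ} measured this cost by the \emph{minimax distortion}. The curator picks a mechanism without seeing the queries, each query is answered by the best estimator for that mechanism, and the mechanism is judged by its worst query and its worst database. Their main theorem states that for statistical queries and squared error, the minimax distortion lies between two explicit multiples of $1/n$, up to an $o(1/n)$ term in the lower bound.

The upper bound is a calculation for randomized response, and the difficulty lies in the lower bound. In \cite{WYZ}, the squared error is first reduced to an absolute error, and a second database is drawn from the posterior distribution. A privacy--distortion theorem \cite[Theorem~1]{WYZ2} shows that the two databases are far apart in expectation, and hence with positive probability. The Berry--Esseen theorem then shows that a random query separates them. Yet the statement being proved concerns only second moments, which suggests a question: \emph{can the lower bound be read off from a single variance calculation?}

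We show that it can. Take a uniformly random database, and consider the queries that add up one bit from each row with arbitrary signs. The best estimate of such a sum is the same signed sum of the posterior means of the bits. When we average over the signs, all the correlations that the mechanism may have created between rows cancel. What remains is the posterior mean of one bit at a time, which the definition of differential privacy bounds directly.

\subsection*{Contributions}
1) We prove the lower bound of \cite[Theorem~1]{WYZ} from the law of total variance, an average over signs, and Bayes' rule for one bit. For the upper bound we keep the mechanism and estimators of \cite{WYZ}, and only shorten the calculation. The proofs rely on no result from the literature.

2) The simpler proof gives more. The lower bound becomes $e^{\epsilon}/((1+e^{\epsilon})^2n)$. It has no $o(1/n)$ term, and unlike the original bound it does not decay with the number of attributes. With a small change, the argument also covers $(\epsilon,\delta)$-differential privacy.

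\subsection*{Related Work}
That subset sums of $n$ private bits require noise of order $\sqrt n$ goes back to the reconstruction attack of Dinur and Nissim \cite{DN}. The shortest earlier argument we know for a bound of this kind is the Fourier attack of Dwork and Yekhanin \cite{DY}; see \cite[Section~2.1]{KRS} for its general least-squares form. One asks the queries of a Hadamard matrix, inverts the transform, controls the error by Parseval's identity, rounds to bits, and counts the wrong bits. A further step shows that a private output cannot allow so accurate a reconstruction. The same two-stage plan, reconstruction followed by a contradiction with privacy, is used for average squared error in \cite{MN} and, recently, in \cite[Appendix~B]{RSWZ}. Our proof shares the use of orthogonality with \cite{DY}. It builds no decoder, however, so the inversion, the rounding and the count of wrong bits all disappear.

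The individual ingredients are known. Passing to a uniform database, a random query and the conditional-mean estimator is the opening step in \cite{WYZ}, and for rows with one attribute our queries are their Hamming-distance queries up to an additive constant. McGregor et al.~\cite{MMPRTV} observed that uniform bits remain unpredictable given a private output. Lemma~\ref{lem:bit} is a special case of this observation, which they combined with randomness extraction to obtain lower bounds for two-party Hamming distance. Posterior-mean bounds for Gaussian inputs appear in recent work of Auddy, Cai and Chakraborty \cite{ACC}. Kasiviswanathan et al.~\cite{KRSU} derived lower bounds for contingency tables from the second-moment matrix of a private algorithm's error. Averaging a square over signs is the classical device for balancing vectors \cite[Chapter~2]{AS}. Our contribution is the observation that the one-bit bound and the average over signs already give the full lower bound of \cite{WYZ}.

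\subsection*{Paper Organization}
Sections~\ref{sec:model} and~\ref{sec:minimax} recall the setting of \cite{WYZ}. Section~\ref{sec:stat} states and proves the theorem, with two short lemmas verified in the appendices. Section~\ref{sec:general} treats approximate privacy, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
We write $[n]$ for $\{1,\dots,n\}$, and sums over $i$ run over $[n]$. All random variables below take finitely many values.

\section{Model}\label{sec:model}
Fix integers $n,l\ge1$ and let $\D=\{0,1\}^l$. A \emph{database} is an element $x=(x_1,\dots,x_n)$ of $\D^n$, so each row $x_i$ has $l$ binary attributes. Changing one row of a database produces a \emph{neighbor} of it. A \emph{mechanism} $\M$ assigns to each database $x$ a random element $\M(x)$ of $\D^n$, the synthetic database.

\begin{definition}[\cite{DMNS}]
We call $\M$ \emph{$\epsilon$-differentially private} when
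\begin{equation}\label{eq:dp}
\Pr\{\M(x)\in K\}\le e^{\epsilon}\,\Pr\{\M(x')\in K\}
\end{equation}
holds for all neighbors $x,x'$ and all $K\subseteq\D^n$.
\end{definition}

A \emph{query} is a map $q\colon\D^n\to\mathbb{R}$. An analyst who sees $Y=\M(x)$ reports $\hat q(Y)$ in place of $q(x)$. The \emph{estimator} $\hat q\colon\D^n\to\mathbb{R}$ may depend on both $q$ and $\M$, but $\M$ may not depend on $q$.

\section{Minimax Distortion}\label{sec:minimax}
An estimator for $q$ is \emph{proper} if all its values lie in $q(\D^n)$. Under squared error, the \emph{minimax distortion} of a query class $\mathcal{Q}$ is
\begin{equation}\label{eq:minimax}
\mathfrak{D}_{\epsilon}=\inf_{\M}\;\sup_{q\in\mathcal{Q}}\;\min_{\hat q\text{ proper}}\;\max_{x\in\D^n}\;\E\bigl[(\hat q(\M(x))-q(x))^2\bigr],
\end{equation}
where $\M$ ranges over the $\epsilon$-differentially private mechanisms. Our upper bound uses proper estimators, as \eqref{eq:minimax} requires. Our lower bound holds for all estimators.

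\section{Statistical Queries}\label{sec:stat}
Fix real numbers $a,b,c$ with $0<c\le b-a$. (If $c>b-a$, the class below is empty.)

\begin{definition}[\cite{WYZ}]
Let $\varphi_1,\dots,\varphi_n\colon\D\to[a,b]$ be \emph{row functions} whose ranges $c_i=\max\varphi_i-\min\varphi_i$ are all at least $c$. They define the \emph{statistical query}
\begin{equation}
q(x)=\frac{\sum_i\varphi_i(x_i)}{\sum_i c_i}.
\end{equation}
\end{definition}

Write $\QS$ for the class of these queries and $\DS$ for its minimax distortion. Let $\Phi$ be the standard Gaussian distribution function, and put
\begin{equation}
\theta=\frac{1-e^{-\epsilon}}{1+(2^l-1)e^{-\epsilon}}=\frac{e^{\epsilon}-1}{e^{\epsilon}+2^l-1}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $n,l\ge1$ and $0<\epsilon<\infty$,
\begin{equation}\label{eq:main}
\frac{e^{\epsilon}}{(1+e^{\epsilon})^2}\,\frac1n\;\le\;\DS\;\le\;\frac{(b-a)^2}{c^2\theta^2}\,\frac1n.
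\end{equation}
In particular, the bounds of \cite[Theorem~1]{WYZ} hold, without the $o(1/n)$ term in the lower bound:
\begin{equation}\label{eq:orig}
\frac{(1-\Phi(1))^2}{2^{l+4}\bigl(1+\frac{e^{\epsilon}}{2^l-1}\bigr)^3}\,\frac1n\;\le\;\DS\;\le\;\frac{4(b-a)^2\bigl(1+(2^l-1)e^{-\epsilon}\bigr)^2}{c^2(1-e^{-\epsilon})^2}\,\frac1n.
\end{equation}
\end{theorem}

To see that \eqref{eq:main} implies \eqref{eq:orig}, note first that the upper bound in \eqref{eq:orig} is four times the one in \eqref{eq:main}. For the lower bounds, $2^l\bigl(1+\frac{e^{\epsilon}}{2^l-1}\bigr)^3\ge e^{\epsilon}$ and $1+e^{\epsilon}\le2e^{\epsilon}$ give
\begin{equation*}
\frac{(1-\Phi(1))^2}{2^{l+4}\bigl(1+\frac{e^{\epsilon}}{2^l-1}\bigr)^3}\le\frac{1}{16e^{\epsilon}}<\frac{e^{\epsilon}}{(1+e^{\epsilon})^2}.
\end{equation*}
The next two subsections prove the two halves of \eqref{eq:main}.

\emph{Remark.} The endpoints cause no difficulty. At $\epsilon=0$ the upper bound is infinite, and the proof of the lower bound applies as written. At $\epsilon=\infty$ the lower bound is zero, and publishing $x$ itself has zero distortion.

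\subsection{Upper Bound on the Minimax Distortion}
We use the mechanism $\mathcal{E}$ of \cite{WYZ}, a form of randomized response \cite{War}, and describe it as a mixture. Independently for each row, $\mathcal{E}$ keeps the row with probability $\theta$, and otherwise replaces it by a uniform element of $\D$.

For $q\in\QS$, let $\bar q$ be the average of $q$ over $\D^n$. As in \cite{WYZ}, we remove the bias and then round. That is, we set
\begin{equation}
\hat q^{\mathrm u}(y)=\frac{q(y)-(1-\theta)\bar q}{\theta},
\end{equation}
and let $\hat q(y)$ be a point of $q(\D^n)$ nearest to $\hat q^{\mathrm u}(y)$.

\begin{lemma}\label{lem:upper}
The mechanism $\mathcal{E}$ satisfies \eqref{eq:dp}, and for every $q\in\QS$ and $x\in\D^n$,
\begin{equation}
\E\bigl[(\hat q(\mathcal{E}(x))-q(x))^2\bigr]\le\frac{(b-a)^2}{c^2\theta^2n}.
\end{equation}
\end{lemma}

The proof, in Appendix~\ref{app:upper}, adds up the variances of $n$ independent terms. Since $\hat q$ is proper, the lemma gives the upper bound in \eqref{eq:main}.

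\subsection{Lower Bound on the Minimax Distortion}\label{subsec:lower}
Let $\M$ be any $\epsilon$-differentially private mechanism. Draw $X$ uniformly from $\D^n$ and let $Y=\M(X)$. For $v\in\D$, let $\chi(v)=(-1)^{v_1}$ be the first attribute of $v$ written as a sign. Put
\begin{equation}
S_i=\chi(X_i),\qquad m_i=\E[S_i\mid Y].
\end{equation}
The $S_i$ are independent fair signs, so $\E[m_i]=0$. Privacy enters only through the following consequence of Bayes' rule, which is checked in Appendix~\ref{app:bit}.

\begin{lemma}\label{lem:bit}
For every $i\in[n]$, we have $|m_i|\le\tau$, where $\tau=\dfrac{e^{\epsilon}-1}{e^{\epsilon}+1}$.
\end{lemma}

For $z\in\{-1,1\}^n$, the row functions $\varphi_i=\frac{a+b}{2}+\frac{b-a}{2}z_i\chi$ take exactly the values $a$ and $b$. They therefore define a query in $\QS$, namely
\begin{equation}
q_z(x)=\frac{a+b}{2(b-a)}+\frac{1}{2n}\sum_i z_i\chi(x_i).
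\end{equation}
Let $\hat q_z$ be any estimator for $q_z$. No function of $Y$ has smaller mean squared error than the conditional mean, so the law of total variance gives
\begin{align}
\E\bigl[(\hat q_z(Y)-q_z(X))^2\bigr]
&\ge\Var\bigl(q_z(X)\bigr)-\Var\bigl(\E[q_z(X)\mid Y]\bigr)\nonumber\\
&=\frac{1}{4n^2}\biggl(n-\E\Bigl[\Bigl(\sum_i z_im_i\Bigr)^{2}\Bigr]\biggr).\label{eq:var}
\end{align}
Now average over $z$. The $m_i$ do not depend on $z$, because the mechanism does not see the query. For $i\ne j$, the product $z_iz_j$ averages to zero. Hence
\begin{equation}\label{eq:avg}
\frac{1}{2^n}\sum_z\E\bigl[(\hat q_z(Y)-q_z(X))^2\bigr]\ge\frac{1}{4n^2}\sum_i\bigl(1-\E[m_i^2]\bigr).
\end{equation}
The left side is an average over queries and databases, so it is at most the worst case. By Lemma~\ref{lem:bit},
\begin{equation}
\max_{z}\max_{x}\E\bigl[(\hat q_z(\M(x))-q_z(x))^2\bigr]\ge\frac{1-\tau^2}{4n}=\frac{e^{\epsilon}}{(1+e^{\epsilon})^2}\,\frac1n.
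\end{equation}
Taking each $\hat q_z$ to be a minimizer in \eqref{eq:minimax} gives the lower bound in \eqref{eq:main}. This proves Theorem~\ref{thm:main}.

\section{Generalization}\label{sec:general}
\subsection{Approximate Differential Privacy}
This section is not needed for Theorem~\ref{thm:main}. A mechanism is \emph{$(\epsilon,\delta)$-differentially private} \cite{DKMMN} if \eqref{eq:dp} holds with $\delta$ added to its right side. Let $\mathfrak{D}^{\mathrm S}_{\epsilon,\delta}$ be the minimax distortion of $\QS$ over such mechanisms. The derivation of \eqref{eq:avg} did not use privacy, so only Lemma~\ref{lem:bit} has to be replaced.

Fix $i$, and let $p_\pm$ be the distribution of $Y$ given $S_i=\pm1$. Put $K=\{y:p_+(y)>p_-(y)\}$ and $t=p_+(K)-p_-(K)$. By $|m_i|\le1$ and Bayes' rule \eqref{eq:bayes},
\begin{equation*}
\E[m_i^2]\le\E[|m_i|]=\frac12\sum_y|p_+(y)-p_-(y)|=t.
\end{equation*}
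The pairing of neighbors in Appendix~\ref{app:bit} now gives $p_+(K)\le e^{\epsilon}p_-(K)+\delta$ and $p_-(K^{\mathrm c})\le e^{\epsilon}p_+(K^{\mathrm c})+\delta$. Their sum is $1+t\le e^{\epsilon}(1-t)+2\delta$, that is, $1-t\ge2(1-\delta)/(1+e^{\epsilon})$. Substituting in \eqref{eq:avg}, and keeping $\mathcal{E}$ for the upper bound, we obtain the following.

\begin{prop}
For all $n,l\ge1$, $0<\epsilon<\infty$ and $0\le\delta<1$,
\begin{equation}
\frac{1-\delta}{2(1+e^{\epsilon})}\,\frac1n\le\mathfrak{D}^{\mathrm S}_{\epsilon,\delta}\le\frac{(b-a)^2}{c^2\theta^2}\,\frac1n.
\end{equation}
\end{prop}

\section{Conclusion and Future Work}\label{sec:conclusion}
Both bounds in the theorem of Wang, Ying and Zhang come from adding $n$ variances, one for each row. In the upper bound, the cross terms vanish because the mechanism treats the rows independently. In the lower bound, the mechanism is arbitrary, and they vanish because the signs of the query are independent.

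The bounds \eqref{eq:main} match in their dependence on $n$, but they separate as $\epsilon\to0$ or $l\to\infty$. The joint scaling in these parameters, raised in \cite{WYZ}, is not addressed here.

\appendices
\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
\begin{proof}
Let $Y=\mathcal{E}(x)$. The row $Y_i$ equals $x_i$ with probability $e^{\epsilon}/(e^{\epsilon}+2^l-1)$, and takes each other value with probability $1/(e^{\epsilon}+2^l-1)$. The rows are independent, so changing one row of $x$ changes the probability of any output by a factor of at most $e^{\epsilon}$. This gives \eqref{eq:dp}.

By linearity, $\E[q(Y)]=\theta q(x)+(1-\theta)\bar q$, so $\hat q^{\mathrm u}(Y)$ has mean $q(x)$. The independent variables $\varphi_i(Y_i)$ lie within $(b-a)/2$ of the midpoint of $[a,b]$, so each has variance at most $(b-a)^2/4$. Thus
\begin{equation*}
\E\bigl[(\hat q^{\mathrm u}(Y)-q(x))^2\bigr]=\frac{\sum_i\Var(\varphi_i(Y_i))}{\theta^2(\sum_ic_i)^2}\le\frac{(b-a)^2}{4c^2\theta^2n}.
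\end{equation*}
Since $q(x)$ is one of the candidates in the rounding, $|\hat q(Y)-\hat q^{\mathrm u}(Y)|\le|q(x)-\hat q^{\mathrm u}(Y)|$. Rounding therefore at most doubles the error, and multiplies the last bound by at most $4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bit}}\label{app:bit}
\begin{proof}
Let $p_\pm(y)=\Pr\{Y=y\mid S_i=\pm1\}$, which is the average of $\Pr\{\M(x)=y\}$ over the databases with $\chi(x_i)=\pm1$. Flipping the first attribute of row $i$ matches these two sets of databases in neighboring pairs. Averaging \eqref{eq:dp} over the pairs gives $p_+(y)\le e^{\epsilon}p_-(y)$ and $p_-(y)\le e^{\epsilon}p_+(y)$. For any $y$ of positive probability, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\E[S_i\mid Y=y]=\frac{p_+(y)-p_-(y)}{p_+(y)+p_-(y)}.
\end{equation}
This equals $(r-1)/(r+1)$ with $r=p_+(y)/p_-(y)\in[e^{-\epsilon},e^{\epsilon}]$, so it lies in $[-\tau,\tau]$.
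\end{proof}

\end{document}
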